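# Optimal Bounds for Generalization to Unseen Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Roos, Grünwald, Myllymäki and Tirri bounded the difference between off-training-set error and standard generalization error in terms of the number $r$ of repetitions in a sample of size $n$. We determine the best possible bound of this kind, up to the rounding of one integer, whenever that bound is at most $1/10$ and the confidence level is at least $1-1/e$. It is the bound obtained by pretending that the inputs are uniformly distributed, and we prove that it is valid for every distribution. A second, nearly optimal bound covers all $n$, all $r$ and all confidence levels, and never exceeds the earlier one. On the UCI data-sets that we tabulate, the guarantees improve by factors of about 5 to 44.

## 1 Introduction

A classifier can be scored on a fresh random case, or only on cases whose inputs were absent from its training set. The two errors differ by at most the *sample coverage*, the total probability of the observed inputs. Roos et al. [1] showed that, with probability at least $1-\delta$, the coverage is $O\big(\sqrt{(\log(4/\delta)+r\log n)/n}\big)$. They suggested that $O(r/n+1/\sqrt n)$ should be attainable. Concentration inequalities for the missing mass [2]–[6] do yield that rate, but they do not say how small a valid bound can be. We answer that question here.

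**Our Contribution** If the inputs are uniform on a set of unknown size, a confidence bound $\mathcal B^*$ on the coverage follows by inverting a birthday probability. We show that for $\delta\le 1/e$ the same bound is valid for *all* distributions whenever it is at most $1/10$ (Thm. 1). No distribution-free bound improves on it, in the worst case over samples with at most $r$ repetitions, by more than the factor $1+\mathcal B^*/(n-r)$ (Thm. 3). In closed form,
$$
\mathcal B^*\le \frac{2\big(r+\sqrt{2r\log(1/\delta)}+\log(1/\delta)\big)}{n-r-1}.
$$
We also give a bound $\mathcal B^+$ that needs no restriction on the parameters (Thm. 2). It is at most $\frac{n}{n-r}\mathcal B^*$, and at most the bound of [1] (Thm. 4).

**Properties of the Bounds** Both bounds are (1) *distribution-free*, (2) *simultaneous* over all hypotheses, and (3) *non-asymptotic*. They concern a sample of fixed size, and the only statistic they need is $r$.

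**Relevance** For 5000 distinct inputs and 95% confidence, the bound of [1] is $0.035$. Ours is below $0.0012$, and it cannot be lowered by even one part in a million. At this scale, passing to unseen cases costs about as much as the confidence term of a fast-rate generalization bound.

Sec. 2 sets up notation. Sec. 3 contains the bounds, their optimality and a comparison with earlier work. Sec. 4 discusses consequences and limitations, and Appendix A supplies the longer proofs.

## 2 Preliminaries and Notation

The training sample $D$ consists of $n$ independent copies of a pair $(X,Y)$, where $X$ takes values in a standard Borel space. Write $\mathcal X_D$ for the set of observed inputs, $p(S):=\Pr[X\in S]$ and $p_x:=p(\{x\})$. Throughout, $0<\delta<1$ and logarithms are natural.

**Definition 1 (errors, coverage, repetitions).** *For a hypothesis $h$, put*
$$
\mathcal E_{\rm iid}(h):=\Pr[Y\ne h(X)],\qquad \mathcal E_{\rm ots}(h,D):=\Pr[Y\ne h(X)\mid X\notin\mathcal X_D].
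$$
*The* sample coverage *is $p(\mathcal X_D)$, and the* number of repetitions *is $R:=n-|\mathcal X_D|$.*

Statements about $\mathcal E_{\rm ots}$ are regarded as true when $p(\mathcal X_D)=1$.

**Lemma 1 ([1], Lemma 1.a).** *For all $h$ and $D$, $\;|\mathcal E_{\rm ots}(h,D)-\mathcal E_{\rm iid}(h)|\le p(\mathcal X_D)$.*

Let $\mathrm{Geo}(x)$ take the value $i\ge0$ with probability $(1-x)x^i$, and let $\mathrm{Poi}(\mu)$ be Poisson with mean $\mu$. Sums of such variables have independent terms. We write $U\succeq V$ if $U$ is stochastically at least as large as $V$. For $(k-1)\theta<1$, put
$$
Z_k(\theta):=\sum_{j=1}^{k-1}\mathrm{Geo}(j\theta).
$$
When every input has probability $\theta$, this is the number of repetitions before the $k$th distinct value appears. There are coefficients $\sigma_{k,i}$ (Stirling numbers), free of $\theta$, such that
$$
\Pr[Z_k=i]=\sigma_{k,i}\,\theta^i\prod_{j<k}(1-j\theta). \tag{1}
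$$
Coupling $Z_{k+1}=Z_k+\mathrm{Geo}(k\theta)$ gives
$$
\Pr[Z_k\le s\le Z_{k+1}]=\sum_{i=0}^s(k\theta)^i\Pr[Z_k=s-i]=\frac{\Pr[Z_{k+1}=s]}{1-k\theta}. \tag{2}
$$

**Definition 2 (birthday bound).** *For $0\le r<n$ and $k=n-r$, put*
$$
\Phi_r(c):=\Pr[Z_k(c/k)\le r],\qquad \mathcal B^*(\delta,r):=\inf\{c\in(0,1):\Phi_r(c)\le\delta\},
$$
*with the convention $\inf\emptyset:=1$.*

For an integer $m>k$, the value $\Phi_r(k/m)$ is the probability of at most $r$ repetitions among $n$ uniform draws from $m$ points. The function $\Phi_r$ is a non-increasing polynomial with $\Phi_r(0)=1$. Since $(j+1)/(k+1)\ge j/k$, we have $Z_{k+1}(c/(k+1))\succeq Z_k(c/k)$. Hence, with $\Phi_{-1}:=0$,
$$
\Phi_{r-1}(c)\le\Pr[Z_k(c/k)\le r-1]\le\Phi_r(c). \tag{3}
$$
In particular, $\mathcal B^*(\delta,r)$ is non-decreasing in $r$.

To prove a statement of the form $\Pr[p(\mathcal X_D)>\beta(R)]\le\delta$, it suffices to treat *discrete distributions with infinite support*. Indeed, first replace any non-atomic part by $M$ new atoms of equal mass. Outside an event of probability $n^2/M$, this leaves $R$ unchanged and does not lower the coverage; let $M\to\infty$. Next, given a discrete distribution, mix in an infinitely supported one with weight $\epsilon$. The failure probability of the mixture is at least $(1-\epsilon)^n\Pr[(1-\epsilon)p(\mathcal X_D)>\beta(R)]$, which tends to the original one as $\epsilon\to0$. We use this reduction in Thms. 1 and 2.

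## 3 An Optimal Off-training-set Error Bound

The argument of [1] passes through the $n$ most probable inputs. We instead condition on the inputs that were observed, and show that repetitions are scarcest when these inputs have equal probabilities.

In an infinite i.i.d. sequence, let $S_k$ be the set of the first $k$ distinct values. Let $T_k$ be the number of repetitions before the $k$th distinct value appears. Define
$$
Q_{k,s}(\theta):=\frac{\Pr[Z_k(\theta)>s]}{\Pr[Z_{k+1}(\theta)\ge s]},\qquad 0<\theta<1/k.
$$
We have $Q_{1,s}=0$. For $k\ge2$, Eqs. (1) and (2) give $1/Q_{k,s}-1=\sigma_{k+1,s}/\sum_{i>s}\sigma_{k,i}\theta^{i-s}$. So $Q_{k,s}$ is non-decreasing in $\theta$.

**Lemma 2.** *Let the distribution be discrete with infinite support. Condition on $S_k$ and on any finite number of the later sets $S_{k+1},S_{k+2},\dots$, and put $\theta=p(S_k)/k$. Then*

*a) $T_{k+1}\succeq Z_{k+1}(\theta)$;*

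*b) $\Pr[T_k>s\mid T_{k+1}\ge s]\ge Q_{k,s}(\theta)$ for every integer $s\ge0$;*

*c) $T_k\succeq Z_k(\theta)$.*

This lemma would suffice if the number of distinct inputs were fixed in advance. With $n$ fixed, we must look at the step at which the coverage first crosses the bound, and one very probable input can carry it far beyond. The next lemma shows that inputs of mass at most $1.8/n$ cause no harmful overshoot, and that heavier inputs compensate by repeating more often.

**Lemma 3.** *Let $\delta\le1/e$, and write $b_r:=\mathcal B^*(\delta,r)$. Suppose that $b_r\le1/10$, and put $k=n-r$ and $u_r:=b_r(k-1)/k$.*

*a) If also $b_{r+1}\le1/10$, then $b_{r+1}-u_r\ge1.8/n$.*

*b) Call $x$* heavy *if $p_x>1.8/n$, and suppose that the heavy inputs have total mass below one. Condition on the set $A$ of heavy inputs in $D$. Put $d=|A|$ and $a=p(A)$, and let $H$ be the number of repetitions among the heavy draws. Then $j:=k-d\ge2$. With $v:=\max(u_r-a,0)/(1-a)$ and an independent $Z_j$,*
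$$
\Pr\big[H+Z_j\big(v/(j-1)\big)\le r\;\big|\;A\big]\le\delta .
$$

Both lemmas are proved in Appendix A.

**Theorem 1.** *For every distribution, every $n$ and every $\delta\le1/e$,*
$$
\Pr\big[\,\mathcal B^*(\delta,R)\le\tfrac1{10}\ \text{ and }\ p(\mathcal X_D)>\mathcal B^*(\delta,R)\,\big]\le\delta .
$$

*Proof.* Let $r_0$ be the largest $r$ with $b_r\le1/10$; if there is none, the event is empty. Condition on $A$ throughout. Call the inputs that are not heavy *light*, and let $q\in(0,1-a]$ be their total mass.

The light draws in $D$ can be generated as the first $n-d-H$ terms of an i.i.d. sequence with probabilities $p_x/q$, independent of $(A,H)$. In this proof, $S_j$ and $T_j$ refer to that sequence. For $r\le r_0$ put $k=n-r$, $j=k-d$ and $c_r:=a+p(S_j)$. Then
$$
\{R\le r\}=\{H+T_j\le r\}.
$$

Let $\rho$ be the largest $r\le r_0$ with $c_r>b_r$, if there is one. On the event in the theorem, $c_R=p(\mathcal X_D)>b_R$, so $\rho$ exists and $R\le\rho$. It therefore suffices to show that $\Pr[H+T_j\le r\mid\rho=r]\le\delta$ for each possible value $r$ of $\rho$.

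The sequence $c_r$ decreases and $b_r$ does not. So $\{\rho=r\}$ is the disjoint union of the following two events.

*Case 1: $b_r<c_r\le b_{r+1}$*, with the upper constraint dropped if $r=r_0$. This event is determined by $S_j$. Put $m=\frac{j-1}{j}p(S_j)$. The average mass in $S_j$ is at most the average mass in $A\cup S_j$, so
$$
a+m=c_r-p(S_j)/j\ge c_r(1-1/k)\ge u_r .
$$

*Case 2: $r<r_0$ and $c_{r+1}\le b_{r+1}<c_r$.* This event is determined by $S_{j-1}$ and $S_j$. Put $m=p(S_{j-1})$. The input added at step $j$ is light, so Lemma 3.a gives
$$
a+m\ge c_r-1.8/n\ge b_{r+1}-1.8/n\ge u_r .
$$

Given the sets that determine the case, $T_j\succeq Z_j\big(m/(q(j-1))\big)$. This is Lemma 2.c in Case 1, and Lemma 2.a applied to $S_{j-1}$ in Case 2. In both cases $m/q\ge v$. Since $H$ is independent of the light sequence, Lemma 3.b completes the proof. $\square$

To cover all parameter values, define
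$$
\Psi_r(c):=1-\prod_{s=0}^{r}Q_{n-s,s}\Big(\frac{c}{n-s}\Big),\qquad \mathcal B^+(\delta,r):=\inf\{c\in(0,1):\Psi_r(c)\le\delta\}.
$$
Note that $\Psi_0=\Phi_0$, so the two bounds agree when there are no repetitions.

**Theorem 2.** *For every distribution, every $n$ and every $\delta$, $\;\Pr[p(\mathcal X_D)>\mathcal B^+(\delta,R)]\le\delta$.*

*Proof.* Extend the inputs in $D$ to an infinite i.i.d. sequence. For $0\le s<n$ put
$$
q_s:=Q_{n-s,s}\big(p(S_{n-s})/(n-s)\big),\qquad \Pi_s:=q_0\cdots q_s,\qquad \Pi_{-1}:=1 .
$$
Let $\mathcal G_s$ be the $\sigma$-field generated by $S_{n-s},\dots,S_n$ and $\min(R,s)$. These $\sigma$-fields increase with $s$. We have $\{R\ge s\}=\{T_{n-s+1}\ge s\}$ and $\{R>s\}=\{T_{n-s}>s\}$, so Lemma 2.b gives
$$
\Pr[R>s\mid\mathcal G_s]\ge q_s\,\mathbb I_{\{R\ge s\}} .
$$

Let $\tau$ be the first $s$ with $\Pi_s<1-\delta$. It is a stopping time, and $\tau\le n-1$ because $q_{n-1}=0$. By the last display, $\mathbb I_{\{R\ge s\}}/\Pi_{s-1}$, stopped at $\tau$, is a submartingale that starts at one. Since $\Pi_{\tau-1}\ge1-\delta$, we get $\Pr[R\ge\tau]\ge1-\delta$.

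If the bound fails, then $\Psi_R(c)\le\delta$ for some $c<p(\mathcal X_D)$. For $s\le R$ we have $\mathcal X_D\subseteq S_{n-s}$, so monotonicity of $Q$ gives $\Pi_R\ge1-\Psi_R(c)\ge1-\delta$. Thus failure implies $R<\tau$. $\square$

Lemma 1 turns both theorems into statements about classification error.

**Corollary 1 (main result: off-training-set error bounds).** *Fix in advance one of the following choices of $\mathcal B(\delta,r)$:*

*(i) for $\delta\le1/e$, the value $\mathcal B^*(\delta,r)$ if it is at most $1/10$, and $1$ otherwise;*

*(ii) for any $\delta$, the value $\mathcal B^+(\delta,r)$.*

*Then, for every distribution,*
$$
\Pr\big[\forall h\ \ |\mathcal E_{\rm ots}(h,D)-\mathcal E_{\rm iid}(h)|\le\mathcal B(\delta,R)\big]\ge1-\delta .
$$

The two choices can be used together by splitting $\delta$. The matching lower bound applies even to competitors that inspect the whole sample.

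**Theorem 3 (optimality).** *Suppose that $\beta(D)$ satisfies the conclusion of Corollary 1, in place of $\mathcal B(\delta,R)$, for every distribution on $\mathbb N\times\{0,1\}$. Then for all $r<n$,*
$$
\sup_{D:\,R\le r}\beta(D)\ \ge\ \frac{\mathcal B^*(\delta,r)}{1+\mathcal B^*(\delta,r)/(n-r)} .
$$

*Proof.* Put $b=\mathcal B^*(\delta,r)$, $k=n-r$ and $m=\lfloor k/b\rfloor+1$. Then $b/(1+b/k)\le k/m<b$, so $\Phi_r(k/m)>\delta$. Give mass $(1-\epsilon)/m$ to each of $m$ inputs and mass $\epsilon$ to one more, and let all labels be $0$.

With probability $(1-\epsilon)^n\Phi_r(k/m)$, the extra input is unseen and $R\le r$. This probability exceeds $\delta$ for small $\epsilon$. On this event, the hypothesis that predicts $1$ exactly off $\mathcal X_D$ has
$$
\mathcal E_{\rm ots}-\mathcal E_{\rm iid}=p(\mathcal X_D)\ge(1-\epsilon)k/m .
$$
So $\beta(D)\ge(1-\epsilon)k/m$ for some $D$ with $R\le r$. Let $\epsilon\to0$. $\square$

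The next theorem makes the bounds easy to evaluate and shows how close $\mathcal B^+$ is to $\mathcal B^*$. Let $\mathcal B^{\rm old}$ denote the numerical bound in Eq. (2) of [1]. Let $\lambda$ solve $\Pr[\mathrm{Poi}(\lambda)\le r]=\delta$. This is the classical Poisson confidence limit [7], and $2\lambda$ is the $1-\delta$ quantile of $\chi^2_{2r+2}$.

**Theorem 4 (closed forms and comparisons).** *Put $L=\log(1/\delta)$.*

*a) For $r\le n-2$, $\displaystyle\;\mathcal B^*(\delta,r)\le\frac{2\lambda}{n-r-1}\le\frac{2(r+\sqrt{2rL}+L)}{n-r-1}$.*

*b) $\mathcal B^+(\delta,r)\le\min\big\{\mathcal B^{\rm old},\ \frac n{n-r}\mathcal B^*(\delta,r),\ \mathcal B^*\big(\frac{\delta}{r+1},r\big)\big\}$.*

*c) If $\mathcal B^*(\delta/3,r)\le1/2$, then $\mathcal B^+(\delta,r)\le\mathcal B^*(\delta/3,r)$.*

The proof is in Appendix A. Table 1 evaluates part a on some of the data-sets used in [1]. Using choice (ii) of Corollary 1 instead of (i) would raise the last column by less than 4%.

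Table 1: Bounds at 95% confidence. The first four columns are from [1]. The last is $2\lambda/(n-r-1)$, rounded up.

| DATA | $n$ | $r$ | BOUND OF [1] | NEW BOUND |
|---|---|---|---|---|
| Abalone | 4177 | 0 | 0.0383 | 0.0015 |
| Adult | 32562 | 25 | 0.0959 | 0.0022 |
| Annealing | 798 | 8 | 0.3149 | 0.0366 |
| Artificial Characters | 1000 | 34 | 0.5112 | 0.0939 |
| Housing | 506 | 0 | 0.1123 | 0.0119 |
| Multiple Features | 2000 | 4 | 0.1563 | 0.0092 |
| Musk | 6598 | 17 | 0.1671 | 0.0078 |
| Page Blocks | 5473 | 80 | 0.3509 | 0.0358 |
| Waveform | 5000 | 0 | 0.0350 | 0.0012 |

We now compare with the literature on the missing mass, $1-p(\mathcal X_D)$. For fixed $\delta$, the Good-Turing bound of McAllester and Schapire [2] gives coverage $O(r/n+\log n/\sqrt n)$. Combining the sub-Gaussian inequalities of [3, 4] with McDiarmid's inequality removes the logarithm; Feldman et al. [6] use this argument in a more general setting. The resulting bound still has order $n^{-1/2}$ at $r=0$, where ours has order $n^{-1}$.

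The closest finite-sample results we know are the variance-sensitive inequalities of Ben-Hamou, Boucheron and Ohannessian [5]. Their confidence intervals assume a Poisson sample size, and also have width of order $n^{-1/2}$ when almost all inputs occur once. Their inequalities for fixed $n$ involve unknown expected occupancy counts. We expect that estimating these counts would recover the order $(r+\log(1/\delta))/n$ with larger constants. Our claim is therefore not about the order alone: Thms. 1 and 3 identify the optimal value at each finite $n$.

Confidence intervals for small coverage were studied asymptotically by Esty [8]. Inference from the occupancy distribution under an *assumption* of equally likely classes is classical; see the survey [9]. Thm. 1 removes that assumption for upper bounds on the coverage. Proposition 1 below is a discrete-time counterpart of a comparison for maxima of exponential variables due to Dykstra, Kochar and Rojo [10].

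## 4 Discussion – Implications and Limits

Roos et al. argued that bounds on i.i.d. error carry over to unseen cases when repetitions are few. Their conversion adds a term of order at least $n^{-1/2}$, which swamps the $O(1/n)$ guarantees available for noise-free classification. With Corollary 1 the added term is $O((r+\log(1/\delta))/n)$. Fast rates therefore survive the conversion on samples with boundedly many repetitions. By Thm. 3, any further gain beyond rounding in the range of Thm. 1 must use additional information, such as the hypothesis class or the pattern of the repetitions. For example, $r$ repetitions of a single input suggest less coverage than $r$ separate pairs.

We have not proved that $\mathcal B^*$ itself remains valid above $1/10$ or for $\delta>1/e$. These thresholds come from the estimates in Lemma 3, and we do not know whether they are needed. Outside that range our guarantee is $\mathcal B^+$, whose distance from the lower bound is controlled by Thm. 4.

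## A Postponed Proofs

We begin with two propositions, one for each of Lemmas 2 and 3. For positive weights $\mathbf p=(p_1,\dots,p_k)$, let
$$
f_t(\mathbf p):=t!\,[z^t]\prod_{i=1}^k(e^{p_iz}-1),
$$
where $[z^t]$ extracts a coefficient. If $\mathbf p$ lists the masses of the points of a set $S$, this is the probability that the set of values in $t$ draws is exactly $S$. We then also write $f_t(S)$.

**Proposition 1.** *Let $\bar{\mathbf p}$ be the constant vector with the same length and sum as $\mathbf p$. Then $f_t(\mathbf p)/f_t(\bar{\mathbf p})$ is non-decreasing in $t\ge k$.*

*Proof.* One can reach $\bar{\mathbf p}$ from $\mathbf p$ in finitely many steps, each bringing two coordinates closer while preserving their sum. So it suffices to compare vectors $\mathbf p,\mathbf p'$ that differ in one pair, equal to $(my,m(1-y))$ and $(my',m(1-y'))$ respectively, with $0<y<y'\le\frac12$.

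The product of the two corresponding factors has coefficients $m^ia_i(y)/i!$ for $i\ge2$, where
$$
a_i(y)=1-y^i-(1-y)^i=i(i-1)\int_0^{1/2}\min(y,v)\,g_i(v)\,dv,\qquad g_i(v):=v^{i-2}+(1-v)^{i-2}.
$$
The integral formula follows from $a_i''=-i(i-1)g_i$ and $a_i(0)=a_i'(\frac12)=0$. Thus $a_{i+1}(y)/a_i(y)$ is $\frac{i+1}{i-1}$ times the average of
$$
\frac{g_{i+1}(v)}{g_i(v)}=\frac12+\Big(\frac12-v\Big)\frac{(1-v)^{i-2}-v^{i-2}}{(1-v)^{i-2}+v^{i-2}}
$$
under the weight $\min(y,v)g_i(v)$. This function and $\min(y,v)/\min(y',v)$ are both non-increasing on $(0,\frac12]$. By Chebyshev's association inequality, the average is at least as large for $y$ as for $y'$. Hence $a_i(y)/a_i(y')$ is non-decreasing in $i$.

Let $(\beta_i)$ be the coefficients of the product of the other $k-2$ factors. This sequence is log-concave without internal zeros, because each factor has that property and convolution preserves it. Now
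$$
f_t(\mathbf p)/f_t(\mathbf p')=\mathbb E\,[a_I(y)/a_I(y')],\qquad \Pr[I=i]\propto m^ia_i(y')\beta_{t-i}/i! .
$$
By log-concavity of $\beta$, the law of $I$ increases with $t$ in likelihood ratio order, hence stochastically. The claim follows. $\square$

We also need a derivative formula. Let $V$ be a sum of independent non-negative integer variables, one of which is $\mathrm{Geo}(x)$. Differentiating its generating function $(1-x)/(1-xz)$ in $x$ gives
$$
-\frac{\partial}{\partial x}\Pr[V\le s]=\frac1{1-x}\sum_{i=0}^sx^i\Pr[V=s-i]. \tag{4}
$$

**Proposition 2.** *Let $0\le x_i'\le x_i\le\frac1{10}$ for $i=1,\dots,\ell$. Suppose that $r\le\frac{10}9\sum x_i$ and*
$$
\mu\ge\sum(x_i-x_i')+\tfrac54\sum(x_i^2-x_i'^2).
$$
*Then $\Pr[\mathrm{Poi}(\mu)+\sum\mathrm{Geo}(x_i')\le r]\le\Pr[\sum\mathrm{Geo}(x_i)\le r]$.*

*Proof.* Start from $V=\mathrm{Poi}(0)+\sum\mathrm{Geo}(x_i)$ and lower the geometric parameters to $x_i'$, one at a time. While lowering a parameter $x$ at unit speed, raise the Poisson mean at speed $1+\frac52x$. The final Poisson mean is at most $\mu$, so it suffices to show that $\Pr[V\le r]$ never increases along this path.

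Let $\nu$ be the current Poisson mean plus the sum of the current geometric parameters. It never decreases, so $\nu\ge0.9r$. The logarithmic derivative of the generating function of $V$ has non-negative coefficients and constant term $\nu$. Hence $s\Pr[V=s]\ge\nu\Pr[V=s-1]$, and so
$$
\Pr[V=r-i]\le(10/9)^i\Pr[V=r].
$$
The derivative of $\Pr[V\le r]$ in the Poisson mean is $-\Pr[V=r]$. By (4), its rate of change along the path is at most
$$
\Pr[V=r]\left(\frac1{(1-x)(1-10x/9)}-1-\frac52x\right).
$$
The bracket is convex on $[0,\frac1{10}]$ and vanishes at both endpoints, so it is non-positive. $\square$

*Proof of Lemma 2.* Given $S_k$, the later distinct values are independent of $(T_k,T_{k+1})$. So we may condition on $S_k=S$ alone. We have
$$
\Pr[S_k=S,\ T_k\le s\le T_{k+1}]=f_{k+s}(S),\qquad \Pr[S_k=S,\ T_{k+1}=s]=(1-k\theta)f_{k+s}(S). \tag{5}
$$
The conditional mass function of $T_{k+1}$ is thus proportional to $f_{k+s}(S)$. With equal weights it is that of $Z_{k+1}(\theta)$. By Proposition 1, the ratio of the two mass functions is non-decreasing in $s$. This gives part a, and also
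$$
\Pr[T_{k+1}=s\mid T_{k+1}\ge s]\le\Pr[Z_{k+1}=s\mid Z_{k+1}\ge s].
$$
Divide by $1-k\theta$ and use (5) and (2). The result is $\Pr[T_k\le s\mid T_{k+1}\ge s]\le1-Q_{k,s}(\theta)$, which is part b. Finally, parts a and b give
$$
\Pr[T_k>s]\ge Q_{k,s}(\theta)\Pr[Z_{k+1}\ge s]=\Pr[Z_k>s].\qquad\square
$$

*Proof of Lemma 3.* Since $b_r<1$, we have $k\ge2$ and $\Phi_r(b_r)=\delta$. Put $\theta_r=b_r/k$ and $\ell=k-1$, so that $u_r=\ell\theta_r$. We first show that
$$
r+1\le\mathbb EZ_k(\theta_r)\le\frac{10}9\sum_{i=1}^{\ell}i\theta_r\le\frac{\ell}{18}. \tag{6}
$$
Only the first inequality needs an argument. The variable $Z_k(\theta_r)$ is distributed as the number of points of a unit-rate Poisson process in $[0,\Lambda]$. Here $\Lambda$ is an independent sum of exponential variables with means $i\theta_r/(1-i\theta_r)$. If $\Gamma$ is the $(r+1)$th point of the process, then $\delta=\Pr[\Gamma-\Lambda>0]$.

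Grünbaum's inequality states that a real variable with a log-concave density is at least its mean with probability at least $1/e$ ([11], Lemma 5.4). The density of $\Gamma-\Lambda$ is log-concave and everywhere positive, so a positive mean would force $\delta>1/e$. The mean is $r+1-\mathbb EZ_k(\theta_r)$, which proves (6). In particular, $\ell\ge18$ and $n\le19k/18$.

*Part a.* Put $\theta_{r+1}=b_{r+1}/\ell$ and $y=(b_{r+1}-u_r)/0.9>0$. For $\theta\in[\theta_r,\theta_{r+1}]$ define
$$
F(\theta):=\Pr[Z_\ell(\theta)\le r+1],\qquad w(\theta):=\Pr[Z_\ell(\theta)\le r+1\le Z_k(\theta)].
$$
Then $F(\theta_r)=\delta+w(\theta_r)$ and $F(\theta_{r+1})=\delta$. Since $\ell\theta\le0.1$, Eqs. (4) and (2) give
$$
-F'(\theta)\le w(\theta)\sum_{i<\ell}\frac i{1-i\theta}\le w(\theta)\,\frac{\ell(\ell-1)}{1.8}.
$$
By (2), $w(\theta)=\Pr[Z_k(\theta)=r+1]/(1-\ell\theta)$. By (1), the numerator has logarithmic derivative $(r+1-\mathbb EZ_k(\theta))/\theta$, which is non-positive by (6). Hence
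$$
w(\theta)\le w(\theta_r)\frac{1-u_r}{1-b_{r+1}}\le(1+y)\,w(\theta_r).
$$
Integrating $-F'$ over the interval, whose length is $0.9y/\ell$, yields $y(1+y)\ge2/(\ell-1)$. Because $(\ell+3)(\ell-1)<(\ell+1)^2$, this forces $y>2/(\ell+1)\ge2/n$, as required.

*Part b.* We have $d\le na/1.8\le0.59\,ka$, so $j\ge0.41k>2$. If $d=0$, then $H=0$ and $v=u_r$, and the probability in question is $\Phi_r(b_r)=\delta$. So assume $d\ge1$, and put
$$
u=u_r,\qquad \bar a=\min(a,u),\qquad N=n-d,\qquad a^*=-\log(1-a).
$$

*Step 1: comparing $H$ with a Poisson variable.* Let $q\le1-a$ be the total mass of the inputs that are not heavy. Let $W=\sum_{x\in A}p_xU_x$, with $U_x$ independent and uniform on $[0,1]$. Then
$$
\prod_{x\in A}(e^{p_xz}-1)=z^d\Big(\prod_{x\in A}p_x\Big)\mathbb Ee^{zW}.
$$
Given $A$, the probability of $H=s$ is proportional to $\binom n{d+s}f_{d+s}(A)\,q^{N-s}$. Therefore
$$
\Pr[H=s]=\binom Ns\frac{\mathbb E(W/q)^s}{\mathbb E(1+W/q)^N},\qquad 0\le s\le N .
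$$
Define $t$ by $e^{Nt}=\mathbb E(1+W/q)^N$, and let $G$ be binomial with parameters $N$ and $1-e^{-t}$. The ratio $\Pr[H=s]/\Pr[G=s]$ equals one at $s=0$. It is log-convex in $s$, because moment sequences are. So it is at most one on an initial interval and above one afterwards, which gives $H\succeq G$.

The variable $G$ is the state at time $t$ of a pure birth process with rate $N-i$ in state $i$. For $i\le r$ this rate is at least $N-r=j$. Hence
$$
\Pr[H\le s]\le\Pr[\mathrm{Poi}(jt)\le s]\qquad\text{for all } s\le r. \tag{7}
$$

*Step 2: a lower bound on $jt$.* As $0\le W\le a$, concavity gives
$$
\log(1+W/q)\ge\log\big(1+W/(1-a)\big)\ge Wa^*/a .
$$
With $y_x=Np_xa^*/a$, it follows that
$$
Nt\ge\sum_{x\in A}y_x\,\omega(y_x),\qquad \omega(y):=\frac1y\log\frac{e^y-1}y=\frac1y\log\mathbb Ee^{yU_x}.
$$
The function $\omega$ is increasing, and $\omega(1.775)=0.572\ldots>0.57$. Using $d\le na/1.8$ and $a^*/a=\sum_{i\ge0}a^i/(i+1)$, we get
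$$
y_x\ge(1.8-a)\,a^*/a\ge1.8-0.1a+0.1a^2\ge1.775,
$$
since the omitted terms of the series are positive. As $\sum y_x=Na^*$, this gives $t\ge0.57a^*$.

The same expansion shows that $(1-0.59a)a^*\ge a(1-0.09a)$. The right side increases on $[0,1]$, and $\bar a\le0.1$, so
$$
jt\ge0.57\,k\,\bar a\,(1-0.09\bar a)\ge0.564\,k\bar a. \tag{8}
$$

*Step 3: applying Proposition 2.* For $1\le i\le\ell$, let
$$
x_i=\frac{iu}{\ell},\qquad x_i'=\frac{\max(i-d,0)\,v}{\ell-d}.
$$
The corresponding geometric sums are $Z_k(\theta_r)$ and $Z_j(v/(j-1))$. Since $v\le u\le0.1$, we have $x_i'\le x_i\le0.1$. Eq. (6) gives $r\le\frac{10}9\sum x_i$.

Whether $a<u$ or $a\ge u$, we have $u-v=\bar a(1-v)$ and $dv\le0.59\,k\bar av$. Therefore
$$
\sum(x_i-x_i')=\frac{k(u-v)+dv}2\le k\bar a\,(0.5-0.205v).
$$
Put $\kappa(\ell):=\sum_{i\le\ell}(i/\ell)^2=\frac\ell3+\frac12+\frac1{6\ell}$. Then $\kappa(\ell)\le0.343k$ because $\ell\ge18$, and $\kappa(\ell-d)\ge\kappa(\ell)-d/3$. Hence
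$$
\begin{aligned}
\sum(x_i^2-x_i'^2)&\le(u^2-v^2)\kappa(\ell)+dv^2/3\\
&\le k\bar a\,\big(0.343(1-v)(0.1+v)+0.197v^2\big)\le k\bar a\,(0.0343+0.309v).
\end{aligned}
$$
The Poisson mean required in Proposition 2 is thus at most
$$
k\bar a\,(0.542875+0.18125v)\le0.561\,k\bar a,
$$
which is below $jt$ by (8). Combining (7) with Proposition 2 gives
$$
\Pr\big[H+Z_j(\tfrac v{j-1})\le r\big]\le\Pr\big[\mathrm{Poi}(jt)+Z_j(\tfrac v{j-1})\le r\big]\le\Pr[Z_k(\theta_r)\le r]=\delta.\qquad\square
$$

*Proof of Thm. 4.* Write $k=n-r$.

*Part a.* The generating function of $\mathrm{Geo}(x)$ is $\exp\sum_{i\ge1}x^i(z^i-1)/i$, so $\mathrm{Geo}(x)\succeq\mathrm{Poi}(x)$. Hence $\Phi_r(c)\le\Pr[\mathrm{Poi}((k-1)c/2)\le r]$, which gives the first inequality.

For $r=0$ we have $\lambda=L$. For $r\ge1$, put $y=\sqrt{2L/r}$ and $\mu=r+\sqrt{2rL}+L=r(1+y+y^2/2)\le re^y$. The Chernoff bound gives
$$
\Pr[\mathrm{Poi}(\mu)\le r]\le e^{r-\mu}(\mu/r)^r\le e^{r-\mu+ry}=\delta,
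$$
so $\lambda\le\mu$.

*Part b.* Lower every argument $c/(n-s)$ in the definition of $\Psi_r$ to $c/n$. This does not increase any factor, and the product then telescopes. Thus
$$
\Psi_r(c)\le\Pr[Z_k(c/n)\le r]=\Phi_r(kc/n),
$$
which gives $\mathcal B^+\le(n/k)\mathcal B^*$.

The bound $\mathcal B^{\rm old}$ is the least $c$ with $\Delta(n,r,c)\le\delta$, or $1$ if there is none. By Lemma 2 of [1], the function $\Delta$ satisfies $\Delta(n,r,c)\ge\Pr[R\le r]$ whenever the $n$ most probable inputs have total mass $c$. Take $n$ atoms of mass $c/n$ and a non-atomic remainder. After $i$ distinct values, a repetition then has probability at most $ic/n$. So $\Delta(n,r,c)\ge\Pr[Z_k(c/n)\le r]\ge\Psi_r(c)$, and $\mathcal B^+\le\mathcal B^{\rm old}$.

Finally, put $\eta_s:=1-Q_{n-s,s}(c/(n-s))$, so that $\Psi_r(c)\le\sum_{s\le r}\eta_s$. The definition of $Q$ and (3) give $\eta_s\le\Phi_s(c)\le\Phi_r(c)$. Hence $\Psi_r\le(r+1)\Phi_r$, which is the third comparison.

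*Part c.* Let $c=\mathcal B^*(\delta/3,r)\le\frac12$, so that $r\le n-2$ and $\Phi_r(c)=\delta/3$. Fix $s\le r$. Put $m=n-s$ and $\theta=c/m$, and let $\xi=\Pr[Z_m=s\mid Z_m\ge s]$.

The law of $Z_m$ is log-concave, so its hazard rate is non-decreasing. That is, $\Pr[Z_m=i]\le\xi\Pr[Z_m\ge i]$ for all integers $i\le s$. Convolving with $\mathrm{Geo}(c)$ gives $\Pr[Z_{m+1}=s]\le\xi\Pr[Z_{m+1}\ge s]$. By (2) and (3),
$$
(1-c)\,\eta_s\le\xi\le\log\frac{\Pr[Z_m\ge s]}{\Pr[Z_m>s]}\le\log\frac{1-\Phi_{s-1}(c)}{1-\Phi_s(c)} .
$$
Summing over $s\le r$ yields
$$
\Psi_r(c)\le\frac{-\log(1-\Phi_r(c))}{1-c}\le-2\log(1-\delta/3)\le\delta .\qquad\square
$$
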